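# REDUCED-NEWTON ACCELERATION CAN SLOW BLOCK-COORDINATE RELAXATION: THE EXACT EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block-coordinate proximal methods in which each relaxation step is followed by a reduced Newton step, or an exact minimization, on the current support. Although these extra steps never increase the objective, they can slow the method by a power of the cycle length $T$. For strongly convex problems with condition number $\kappa>1$, the worst-case number of cycles that the method with exact minimization needs for relative accuracy $\epsilon$ is $\Theta_\kappa(T^{\alpha}\log(1/\epsilon))$, where $\alpha=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$. The upper bound holds for all generalized Gauss-Seidel rules and all separable sublinear regularizers. The lower bound is attained in cyclic order on nondegenerate LASSO problems, where each minimization is a single Newton step. Without acceleration, the same problems are solved in $O_\kappa(\log^2T\,\log(1/\epsilon))$ cycles.

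**Key words.** block coordinate relaxation, reduced Newton method, worst-case complexity, fractional Hardy inequality

**AMS subject classifications.** 90C25, 90C60, 49M27, 26D10

## 1. Introduction.

We consider the problem

$$\min_{x\in\mathbf R^n}\ \phi_\tau(x):=f(x)+\tau P(x),\qquad P(x)=\sum_{q\in Q}P_q(x_{[q]}),\tag{1.1}$$

where $\tau>0$ and the blocks $x_{[q]}$ partition $x$. The function $f$ is $\sigma$-strongly convex with $L$-Lipschitz gradient, and $\kappa:=L/\sigma>1$. Each $P_q$ is closed, proper, and sublinear. This covers the $\ell_1$, group-$\ell_2$, and group-$\ell_\infty$ regularizers, as well as sign constraints. We write $|\cdot|$ for the Euclidean norm and $\Delta_k:=\phi_\tau(x^k)-\min\phi_\tau$ for the gap at iterate $x^k$.

The method of Wright [22] chooses a relaxation set $Q_k\subset Q$ and computes $z^k:=x^k+d^k$, where $d^k$ solves

$$\min_d\ \sum_{q\in Q_k}\Big(\nabla_{[q]}f(x^k)^\top d_{[q]}+\tau P_q(x^k_{[q]}+d_{[q]})\Big)+\frac{\mu_k}2|d|^2.\tag{1.2}$$

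The sets obey the generalized Gauss-Seidel condition [21]

$$Q_k\cup Q_{k+1}\cup\dots\cup Q_{k+T-1}=Q\qquad\text{for all }k\ge0.\tag{1.3}$$

We call $T$ consecutive iterations a *cycle*. The order is *cyclic* if $Q$ is split into $T$ disjoint groups that are visited in turn.

The point $z^k$ is then improved by an *enhanced step* on its active manifold. For $P=\|\cdot\|_1$, this manifold consists of the vectors with the sign pattern of $z^k$. There are three natural rules for obtaining $x^{k+1}$.

- **(N)** Take one Newton step on the manifold, shortened if necessary so that no component crosses zero. This is the rule of [22, Subsection 5.2] with an exact, undamped reduced Hessian.
- **(F)** Minimize $\phi_\tau$ over the closure of the manifold, which is a face of an orthant.
- **(S)** Minimize $\phi_\tau$ over the subspace on which the zero blocks of $z^k$ remain zero. This rule makes sense for every $P$.

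The analysis in [22] shows that Newton steps help near a nondegenerate solution. We ask whether they can do harm before then. If $T=1$, each proximal step with $\mu_k=L$ removes a fraction $1/\kappa$ of the gap, and further descent cannot spoil this guarantee. If $T>1$, the guarantee concerns a whole cycle, and enhanced steps change the points at which the blocks are examined.

We show that harm is possible and determine its extent. Define

$$\alpha:=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}\in(0,1),\tag{1.4}$$

so that, for example, $\alpha=1/3$ when $\kappa=3$. With rule (F) or (S) and $\mu_k=L$, the gap is halved every $O(\kappa T^\alpha/\alpha)$ cycles (Theorem 3.2). Conversely, for every $\kappa>1$ there are LASSO problems on which all three rules, in cyclic order, need $\Omega_\kappa(T^\alpha)$ cycles for each of arbitrarily many halvings (Theorem 4.5). The unaccelerated method needs $O(\kappa\log^2T)$ cycles per halving. Acceleration can therefore increase the iteration count by a factor of order at least $T^\alpha/\log^2T$, even when $\kappa$ is close to 1.

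In the slow examples, the Newton step that follows the release of some components from zero drives others to zero. These soon acquire large residuals. By the time their turn comes, later Newton steps have moved the residual elsewhere, and little is gained by relaxing them.

### 1.1. Related Work.

Local convergence of Newton steps on identified manifolds is analyzed by Wright [22], by Bareilles, Iutzeler, and Malick [1], and, for greedy block rules, by Nutini, Laradji, and Schmidt [15]. Curtis, Dai, and Robinson [4] give a global complexity bound for subspace acceleration based on full gradients.

For unaccelerated relaxation under (1.3), Hong et al. [9] prove complexity bounds proportional to the product of $T$ and the number of blocks. For quadratic $f$ in cyclic order, the dependence drops to a squared logarithm; see Oswald [16], Sun and Hong [19], and Li et al. [12]. The slow cyclic examples of Sun and Ye [20] have condition numbers that grow with the dimension. Park [17] gives a variational formula for the contraction factor of successive correction on a fixed sequence of subspaces, whereas the subspaces here depend on the iterates.

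Rule (F) is related to the active-set methods of Wolfe and of Lawson and Hanson. Lower bounds for those methods [5, 6] count the steps to exact termination and do not fix the condition number. We know of no earlier result showing that enhanced steps can slow relaxation by an unbounded factor at fixed $\kappa$, and of no earlier bound on the number of cycles of the accelerated method that is sublinear in $T$.

Several of our tools are borrowed. Summing two-point inequalities over many pairs of iterates is familiar from integral quadratic constraints [11]. The Hardy inequality of Lemma 2.2 and its proof by a ground-state substitution come from [2, 7, 8]. Fractional seminorms of $v$ and $|v|$ are compared in [13], although we have not found the reverse inequality of Theorem 2.3 in the literature. Our examples use interpolation by quadratics [3] and an inequality of Kato [10].

### 1.2. Outline.

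Section 2 proves a two-point inequality for the iterates and an opposing inequality for functions of one variable. Section 3 combines them to obtain the upper bound, and recalls the bound for the unaccelerated method. Section 4 constructs the slow problems. Two technical proofs appear in the appendices.

## 2. Optimality on the Support.

Throughout the paper we set

$$a:=\frac\alpha2,\qquad\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tan\frac{\pi a}2,\qquad\text{so that}\quad\cos\pi a=\frac{1-\rho^2}{1+\rho^2}=\frac{2\sqrt{\sigma L}}{\sigma+L}.\tag{2.1}$$

### 2.1. A Two-Point Inequality.

We call $x$ *support-optimal* if $0\in\nabla_{[q]}f(x)+\tau\partial P_q(x_{[q]})$ for every $q$ with $x_{[q]}\ne0$. Let $C_q:=\tau\partial P_q(0)$. By sublinearity, $C_q$ is nonempty and contains $\tau\partial P_q(y)$ for every $y$. Define vectors in $\mathbf R^Q$ by

$$\xi_q(x):=\sqrt{\sigma L}\,|x_{[q]}|,\qquad\zeta_q(x):=\operatorname{dist}(-\nabla_{[q]}f(x),C_q),\qquad u(x):=\xi(x)-\zeta(x).$$

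We write $\operatorname{abs}(u)$ for the componentwise absolute value.

**Lemma 2.1.** *Let $x$ and $x'$ be support-optimal. Then $\xi(x)$ and $\zeta(x)$ are the positive and negative parts of $u(x)$, and*

$$\phi_\tau(x)-\min\phi_\tau\le|\zeta(x)|^2/(2\sigma),\tag{2.2}$$

$$|\operatorname{abs}(u(x))-\operatorname{abs}(u(x'))|\le\rho\,|u(x)-u(x')|.\tag{2.3}$$

*Proof.* Let $p_{[q]}$ be the projection of $-\nabla_{[q]}f(x)$ onto $C_q$, and let $r:=\nabla f(x)+p$, so that $|r_{[q]}|=\zeta_q$. Support-optimality gives $p\in\tau\partial P(x)$, and $r_{[q]}=0$ whenever $x_{[q]}\ne0$. This proves the first claim. Since $r\in\partial\phi_\tau(x)$, strong convexity gives (2.2).

Use primes for the quantities at $x'$. Norms and distance functions are nonexpansive and $\partial P$ is monotone, so [14, Theorem 2.1.12] yields

$$\begin{aligned}|\xi-\xi'|^2+|\zeta-\zeta'|^2&\le\sigma L|x-x'|^2+|\nabla f(x)-\nabla f(x')|^2\\&\le(\sigma+L)(x-x')^\top(\nabla f(x)-\nabla f(x'))\\&\le(\sigma+L)(x-x')^\top(r-r')=-(\sigma+L)(x^\top r'+x'^\top r)\\&\le\frac{2}{\cos\pi a}(\xi^\top\zeta'+\xi'^\top\zeta)=-\frac2{\cos\pi a}(\xi-\xi')^\top(\zeta-\zeta').\end{aligned}$$

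Since $\operatorname{abs}(u)=\xi+\zeta$, this is (2.3) after squaring and using (2.1). □

### 2.2. Absolute Values and Fractional Seminorms.

By (2.3), taking absolute values shrinks all distances along a sequence of support-optimal points. We now limit how far this can happen. For $v:\mathbf R\to\mathbf R$, define

$$[v]^2:=\frac12\iint(v(t)-v(t'))^2K(t,t')\,dt\,dt',\qquad K(t,t'):=|t-t'|^{-2-2a}.$$

For a bounded interval $I=(l,r)$ and any $t\in\mathbf R$, let $\delta_I(t):=|t-l||t-r|/(r-l)$. Put $B:=\Gamma(1+a)^2/\Gamma(2+2a)$. The following facts are proved in Appendix A.

**Lemma 2.2.** *For $t\in I$, and for every Lipschitz function $v\ge0$ that vanishes outside $I$, we have*

$$\int_{\mathbf R\setminus I}\delta_I(t')^aK(t,t')\,dt'=B\,\delta_I(t)^{-1-a},\qquad B\int_Iv^2\delta_I^{-1-2a}\le\cos(\pi a)\,[v]^2.$$

**Theorem 2.3.** *Let $v$ be bounded, continuous, and piecewise linear with finitely many pieces. Then*

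$$[\,|v|\,]^2-\rho^2[v]^2\ \ge\ \frac a5\sum_I|I|^{-1-2a}\int_Iv^2,\tag{2.4}$$

*where $I$ ranges over the bounded components of $\{v\ne0\}$ and $|I|$ denotes length.*

*Proof.* Replace the two constant tails of $v$ by linear ramps of length $R$ that end at zero. This changes $v$ and $|v|$ by functions of seminorm $O(R^{-a})$ and retains all bounded components. Letting $R\to\infty$, we may therefore assume that $v$ has compact support.

Let $v_I:=|v|\mathbf 1_I$, let $Y$ be the sum in (2.4), and define

$$S:=\sum_I[v_I]^2,\qquad X:=\sum_{I\ne J}\iint v_I(t)v_J(t')K(t,t')\,dt\,dt',$$

where the second sum is over ordered pairs. Expanding the squares gives $[\,|v|\,]^2=S-X$ and $[v]^2\le S+X$.

Let $w:=\sum_I\delta_I^a\mathbf 1_I$. On a component $J\ne I$ we have $\delta_J\le\operatorname{dist}(\cdot,\partial J)\le\operatorname{dist}(\cdot,I)$. From

$$2|v(t)v(t')|\le v(t)^2\frac{w(t')}{w(t)}+v(t')^2\frac{w(t)}{w(t')},$$

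we thus obtain

$$X\le\sum_I\int_I\frac{v(t)^2}{\delta_I(t)^a}\int_{\mathbf R\setminus I}\operatorname{dist}(t',I)^aK(t,t')\,dt'\,dt.\tag{2.5}$$

Suppose that $|I|=1$. A point $t'$ at distance $h>0$ from $I$ has $\delta_I(t')=h(1+h)\ge h$. If $h\ge1$ and $t\in I$, then $\delta_I(t')\ge2h$ and $|t-t'|\le2h$. Since $\delta_I(t)\le1/4$, it follows that

$$\delta_I(t)^{-a}\int_{\mathbf R\setminus I}\big(\delta_I(t')^a-\operatorname{dist}(t',I)^a\big)K\,dt'\ge2\cdot4^a\int_1^\infty\frac{(2^a-1)h^a}{(2h)^{2+2a}}\,dh=\frac{2^a-1}{2(1+a)}\ge\frac a5.$$

For general $I$, this bound scales by $|I|^{-1-2a}$. Combining it with (2.5) and Lemma 2.2 gives $X\le\cos(\pi a)S-aY/5$. By (2.1), we conclude that

$$[\,|v|\,]^2-\rho^2[v]^2\ge(1+\rho^2)\big(\cos(\pi a)S-X\big)\ge aY/5.\qquad\square$$

## 3. Relaxation with Minimization on the Support.

Let $D_f(z,x):=f(z)-f(x)-\nabla f(x)^\top(z-x)$. We analyze the following framework.

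> **Algorithm 1.** Input: $\bar\mu\ge L$ and a support-optimal $x^0$ (for example, $x^0=0$).
>
> For $k=0,1,2,\dots$:
> 1. Choose $Q_k$ subject to (1.3), and choose $\mu_k\in[L,\bar\mu]$.
> 2. Solve (1.2) for $d^k$, and set $z^k:=x^k+d^k$.
> 3. Find a support-optimal $x^{k+1}$ with $\phi_\tau(z^k)-\phi_\tau(x^{k+1})\ge D_f(z^k,x^{k+1})$.

By first-order optimality, the inequality in step 3 holds whenever $x^{k+1}$ minimizes $\phi_\tau$ over a convex set containing $z^k$. Rules (F) and (S) also produce support-optimal points, so both are instances of Algorithm 1.

### 3.1. Technical Results.

Write $u^k:=u(x^k)$. The decrease in the objective controls both the motion of $u^k$ and the residual on the blocks being relaxed.

**Lemma 3.1.** *The iterates of Algorithm 1 satisfy*

$$|u^{k+1}-u^k|^2\le16L(\Delta_k-\Delta_{k+1}),\qquad\sum_{q\in Q_k}\zeta_q(x^k)^2\le2\bar\mu(\Delta_k-\Delta_{k+1}).$$

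*Proof.* Strong convexity of (1.2) and $\mu_k\ge L$ give

$$\phi_\tau(x^k)-\phi_\tau(z^k)\ge(\mu_k-L/2)|d^k|^2\ge\frac{\mu_k}2|d^k|^2\ge D_f(z^k,x^k).\tag{3.1}$$

For any $x$ and $z$, we have

$$|u(z)-u(x)|\le\sqrt{\sigma L}\,|z-x|+|\nabla f(z)-\nabla f(x)|\le2\sqrt{2LD_f(z,x)}.$$

Apply this bound to $(z^k,x^k)$ and $(z^k,x^{k+1})$. The two values of $D_f$ sum to at most $\Delta_k-\Delta_{k+1}$, which gives the first claim.

For $q\in Q_k$, optimality in (1.2) gives $-\nabla_{[q]}f(x^k)-\mu_kd^k_{[q]}\in C_q$. Hence $\zeta_q(x^k)\le\mu_k|d^k_{[q]}|$, and the second claim follows from (3.1). □

### 3.2. Global Convergence Rate.

We now apply Theorem 2.3 with the iteration counter as the variable.

**Theorem 3.2.** *Let $H:=8000\,\dfrac{\bar\mu}{\alpha\sigma}\,T^{1+\alpha}$. The iterates of Algorithm 1 satisfy*

$$\sum_{k\ge0}\Delta_k\le H\Delta_0\qquad\text{and}\qquad\Delta_k\le2^{-\lfloor k/\lceil2H\rceil\rfloor}\Delta_0.$$

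*Proof.* Fix $N>2T$. For $k=0,\dots,N$, set $v_q(k):=\xi_q(x^k)$ if $q\in Q_k$ and $0<k<N$, and $v_q(k):=u^k_q$ otherwise. Extend $v$ linearly between the integers, and as a constant on each side of $[0,N]$. Define

$$\varepsilon(t):=|u^{k+1}-u^k|+|v(k)-u^k|+|v(k+1)-u^{k+1}|\quad\text{for }t\in[k,k+1)\subset[0,N),$$

and $\varepsilon(t):=0$ elsewhere. Then $|\dot v|\le\varepsilon$ almost everywhere. Moreover, each $v(t)$ lies within $\varepsilon(t)$ of some $u^k$, where $k=\lfloor t\rfloor$ if $t\in[0,N)$. By Lemma 3.1,

$$\mathcal E:=\int\varepsilon^2\le\big(4\sqrt L+2\sqrt{2\bar\mu}\big)^2\Delta_0\le47\bar\mu\Delta_0.$$

For $h>0$, let $\omega(h):=\|v(\cdot+h)-v\|_{L^2}$, and let $\tilde\omega(h)$ be the same quantity for $\operatorname{abs}(v)$. Clearly $\tilde\omega(h)\le\omega(h)\le h\sqrt{\mathcal E}$. From (2.3), we also have

$$|\operatorname{abs}(v(t))-\operatorname{abs}(v(t'))|\le\rho|v(t)-v(t')|+2\varepsilon(t)+2\varepsilon(t'),$$

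so $\tilde\omega(h)\le\rho\,\omega(h)+4\sqrt{\mathcal E}$. Using the first bound on $\tilde\omega$ for $h\le1$ and the second for $h>1$, we obtain

$$\sum_q\big([\,|v_q|\,]^2-\rho^2[v_q]^2\big)=\int_0^\infty\frac{\tilde\omega^2-\rho^2\omega^2}{h^{2+2a}}\,dh\le\Big(\frac{1-\rho^2}{1-2a}+\frac{4\rho}a+16\Big)\mathcal E\le28\,\mathcal E.\tag{3.2}$$

The last step uses $1-\rho^2\le2\cos\pi a\le\pi(1-2a)$ and $\rho\le2a$.

Let $T<t<N-T$ and $q\in Q$. By (1.3), there are integers $0<k_1\le t<k_2<N$ with $k_2-k_1\le T$ and $q\in Q_{k_1}\cap Q_{k_2}$. The function $v_q$ is nonnegative at $k_1$ and $k_2$. So if $v_q(t)<0$, the component of $\{v_q\ne0\}$ containing $t$ has length at most $T$. Theorem 2.3 and (3.2) now show that the negative part $v_-$ satisfies

$$\int_T^{N-T}|v_-|^2\le\frac{280}\alpha\,T^{1+\alpha}\mathcal E.$$

We have $|\zeta(x^k)|\le|v_-(t)|+\varepsilon(t)$ on $[k,k+1)$, so (2.2) gives

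$$\sum_{k=T}^{N-T-1}\Delta_k\le\frac{(\sqrt{280}+1)^2}{2\alpha\sigma}\,T^{1+\alpha}\mathcal E\le7520\,\frac{\bar\mu}{\alpha\sigma}\,T^{1+\alpha}\Delta_0.$$

The terms with $k<T$ add at most $T\Delta_0$, and the first claim follows on letting $N\to\infty$. Since $\Delta_k$ is nonincreasing, we deduce that $\Delta_{\lceil2H\rceil}\le\Delta_0/2$. The argument can be restarted at any iterate, which proves the second claim. □

### 3.3. The Unaccelerated Method.

For comparison, we record a version of the known bound [12, 16, 19] that does not involve the sizes of the groups.

**Proposition 3.3.** *Let $f$ be quadratic, let the order be cyclic, and take $\mu_k=L$ and $x^{k+1}=z^k$. Then $\Delta_T\le\kappa(1+\lceil\log_2T\rceil)^2(\Delta_0-\Delta_T)$.*

*Proof.* Partition the Hessian according to the $T$ groups. Let $A_0$ be its block diagonal part and $U$ its strictly block upper triangular part, and let $d:=x^T-x^0$. Optimality in (1.2) gives $(U+A_0-LI)d\in\partial\phi_\tau(x^T)$. We have $\|A_0-LI\|\le L$, and repeated bisection of the list of groups gives $\|U\|\le L\lceil\log_2T\rceil$. Thus $\Delta_T\le L^2(1+\lceil\log_2T\rceil)^2|d|^2/(2\sigma)$. On the other hand, (3.1) gives $\Delta_0-\Delta_T\ge L|d|^2/2$. □

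## 4. Slow LASSO Problems.

In this section $P=\|\cdot\|_1$, the blocks are single components, and $\tau>0$ is arbitrary. We normalize $\sigma=\kappa^{-1/2}$ and $L=\kappa^{1/2}$. A *LASSO problem* is an instance of (1.1) in which $f$ is quadratic with Hessian spectrum in $[\sigma,L]$. Such an $f$ is a least-squares loss up to an additive constant.

### 4.1. Prescribing the Iterates.

We choose the iterates first and fit $f$ to them. Consider pairs $(x^k,g^k)$, $k=0,\dots,N$, with $x^k\ge0$, $g^k\le0$, and $x^k_ig^k_i=0$ for all $i$. Let

$$S_k:=\{i:x^k_i>0\}\cup\{i\in Q_k:g^k_i<0\}.$$

We call the sequence *admissible* if, for each $k<N$, the vector $x^{k+1}$ vanishes outside $S_k$ and $g^{k+1}$ vanishes on $S_k$.

**Lemma 4.1.** *Suppose that the sequence is admissible and that $f$ is a strongly convex quadratic with $\nabla f(x^k)=g^k-\tau\mathbf 1$ for all $k$. Then each of the rules* (N), (F), (S) *generates $x^1,\dots,x^N$ from $x^0$, for any choice of $\mu_k>0$.*

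*Proof.* Soft thresholding gives $z^k_i=x^k_i-g^k_i/\mu_k$ for $i\in Q_k$. So $z^k$ is nonnegative with support $S_k$. The subgradient $g^{k+1}\in\partial\phi_\tau(x^{k+1})$ vanishes on $S_k$. Hence $x^{k+1}$ minimizes both $\phi_\tau$ and the quadratic $f+\tau\mathbf 1^\top x$ among vectors supported on $S_k$. In particular, it is the endpoint of the full Newton step. Since $x^{k+1}\ge0$, all three rules select it. □

**Lemma 4.2.** *Let $E$ and $G$ be matrices of the same size such that*

$$E^\top G=G^\top E,\qquad(E-G)^\top(E-G)\preceq\rho^2(E+G)^\top(E+G).\tag{4.1}$$

*Then $G=AE$ for some symmetric $A$ with spectrum in $[\sigma,L]$.*

*Proof.* Let $Y:=G-\sigma E$ and $Z:=E^\top Y$, so that $Z$ is symmetric. By (2.1), the inequality in (4.1) is equivalent to $Y^\top Y\preceq(L-\sigma)Z$. Thus $Z\succeq0$ and $\ker Z\subset\ker Y$, and $A:=\sigma I+YZ^\dagger Y^\top$ has the required properties. □

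### 4.2. One Slow Cycle.

The first example shows the mechanism in its simplest form. It relaxes one component at a time, so that $T=n$.

**Theorem 4.3.** *For every even $n\ge4$, there are a LASSO problem in $n$ variables, an ordering of the variables, and a support-optimal starting point such that one cycle with rule* (N), (F), *or* (S) *removes at most a fraction $C_\kappa n^{-\alpha}$ of the gap.*

*Proof.* Let $\gamma(t):=\big(\frac{1+t}{1-t}\big)^a=\sum_{l\ge0}\gamma_lt^l$, and put $\gamma_l:=0$ for $l<0$. The coefficients are positive for $l\ge0$, because $\gamma=\exp(2a\operatorname{artanh}t)$, and they satisfy $\gamma_l\sim2^al^{a-1}/\Gamma(a)$. Index the variables by $0,\dots,n-1$ and let $N:=n/2$. For $0\le k<N$, define

$$\begin{aligned}i\text{ even:}&\quad x_i^{k+1}-x_i^k=\gamma_{2k-i},&g_i^{k+1}-g_i^k&=\gamma_{i-2k},&x_i^0=g_i^N&=0;\\i\text{ odd:}&\quad x_i^{k+1}-x_i^k=-\gamma_{i-2k},&g_i^{k+1}-g_i^k&=-\gamma_{2k-i},&x_i^N=g_i^0&=0.\end{aligned}$$

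This sequence is admissible for $Q_k=\{2k\}$. At step $k$, variable $2k$ enters the support and variable $2k+1$ leaves it.

Let $E$ and $G$ have the increments of $x^k$ and $g^k$ as columns. The diagonal entries of $G^\top E$ equal 1. For $j<k$, the difference $(G^\top E)_{jk}-(G^\top E)_{kj}$ is the coefficient of $t^{2(k-j)}$ in $\gamma(t)\gamma(-t)=1$, which is zero.

Let $J$ be the upper shift matrix and $\mathcal V:=(I+J)(I-J)^{-1}$. Then $\mathcal V+\mathcal V^\top\succeq0$, and $\mathcal C:=\mathcal V^a$ has entries $\mathcal C_{ij}=\gamma_{j-i}$. Kato's inequality [10, Theorem 1.1] states that if $\mathcal V+\mathcal V^\top\succeq0$ and $0\le a<1/2$, then

$$|(\mathcal C-\mathcal C^\top)y|\le\tan(\pi a/2)\,|(\mathcal C+\mathcal C^\top)y|\qquad\text{for all }y.$$

Up to the signs of rows, $E\pm G$ consists of the even-indexed columns of $\mathcal C\pm\mathcal C^\top$. So (4.1) holds. Take $f$ with the Hessian given by Lemma 4.2 and with $\nabla f(x^0)=g^0-\tau\mathbf 1$.

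Let the cycle visit the odd variables first, which leaves $x^0$ unchanged, and then the even ones in increasing order. By Lemma 4.1, it ends at $x^N$. Since $(g^{k+1})^\top(x^k-x^{k+1})=0$, step $k$ decreases $\phi_\tau$ by $\frac12(G^\top E)_{kk}=\frac12$. The total decrease is $n/4$. Comparison with the point $x^N-g^N/L\ge0$ shows that the remaining gap is at least $|g^N|^2/(2L)\ge c_\kappa n^{1+2a}$. □

### 4.3. Arbitrarily Many Slow Cycles.

To sustain this behavior, each variable that leaves the support must later return to it with little gain. We build the iterates from translates of a few sequences indexed by $j\in\mathbf Z$.

The construction uses integers $R\ge2$ and $R'\ge4$ and a number $\Lambda\ge1$, all depending only on $\kappa$. For a large integer $W$, put

$$M:=RW,\quad\ell:=R'M,\quad\theta:=\Lambda W^{-1-\alpha},\quad\lambda:=\exp(-\theta),\quad\eta:=\exp(-1/(4M)).$$

We take $W$ large enough that $M\theta\le1/8$. Write $(1-z)^{-a}=\sum_{l\ge0}c_lz^l$, so that $c_l$ is decreasing and $c_l\asymp(l+1)^{a-1}$. Define

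$$b_l:=c_l(1-l/W)_+,\qquad V(j):=\sum_{0\le l<j}b_l,\qquad\bar V:=V(W)\asymp W^a,$$

$$\psi(j):=\eta^{(|j|-3M)_+},\qquad p(j):=(1-\lambda^{-j})\psi(j),\qquad y(j):=\sinh(\theta j)\psi(j).$$

For each integer $m$ with $M<m\le2M$, set

$$e_m(j):=V(|j|-m)-\bar V+\bar Vp(j),\qquad g_m(j):=-V(m-|j|).\tag{4.2}$$

These sequences describe the error and the residual of a variable that stays at zero for about $2m$ iterations.

One more pair of sequences is needed to obtain the symmetry in (4.1). Let $\bar g:=-\sum_{M<m\le2M}g_m$. Since $g_m$ is even and the odd part of $e_m$ is $-\bar Vy$, we have

$$\Sigma(h):=\sum_{M<m\le2M}\sum_j\big(e_m(j+h)-e_m(j-h)\big)g_m(j)=2\bar V\sum_j\bar g(j)\,y(h+j).\tag{4.3}$$

We claim that $y(l+1)>\eta y(l)$ for all $l\ge-2M$. For $l\ge0$, this follows from $\psi(l+1)\ge\eta\psi(l)$. For $-2M\le l<0$, the difference is at least $\theta-\sinh(2M\theta)/(4M)>0$. Since $\bar g\ge0$ is supported in $|j|<2M$, it follows that $\Sigma(h)>\eta\Sigma(h-1)$ for $h\ge1$. Note also that $\Sigma(0)=0$.

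With $D:=\Sigma(1)^{1/2}$, define

$$g_0(j):=-D\eta^{-j}\mathbf 1_{\{-\ell<j\le0\}},\qquad\sum_je_0(j)z^j:=\frac{1-\eta z}{D(1-\eta^\ell z^\ell)}\sum_{h\ge1}\Sigma(h)z^h.\tag{4.4}$$

Then $e_0$ is summable, vanishes for $j\le0$, and is positive for $j\ge1$. For $h\ge1$, we have $\sum_je_0(j+h)g_0(j)=-\Sigma(h)$ and $\sum_je_0(j-h)g_0(j)=0$. Hence, with $\mathcal M:=\{0\}\cup\{M+1,\dots,2M\}$,

$$h\mapsto\sum_{m\in\mathcal M}\sum_je_m(j+h)g_m(j)\quad\text{is an even function.}\tag{4.5}$$

Write $\hat e(\omega):=\sum_je(j)\exp(\mathrm ij\omega)$ and $\Psi(e,g):=\rho^2|e+g|^2-|e-g|^2$. The next result, proved in Appendix B, supplies the inequality in (4.1).

**Lemma 4.4.** *The constants $R$, $R'$, and $\Lambda$ can be chosen so that, for all large $W$,*

$$\sum_{m\in\mathcal M}\Psi(\hat e_m(\omega),\hat g_m(\omega))>0\qquad\text{for }0<|\omega|\le\pi.$$

**Theorem 4.5.** *For each $\kappa>1$ there are constants $C_\kappa$ and $T_0$ with the following property. Let $N\ge T\ge T_0$. There are a LASSO problem with $n\le2TN$, a partition of its variables into $T$ groups, and a support-optimal $x^0$ such that cyclic relaxation with rule* (N), (F), *or* (S), *and any $\mu_k>0$, yields*

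$$\Delta_k=\exp(-2\theta k)\,\Delta_0>0\quad(0\le k\le N),\qquad\text{where }\ \theta\le C_\kappa T^{-1-\alpha}.$$

*The solution has no zero components, and is therefore nondegenerate.*

*Proof.* Take $W:=\lfloor T/(RR')\rfloor$, so that $4M\le\ell\le T$. We begin with infinitely many variables, indexed by $(m,i)\in\mathcal M\times\mathbf Z$. For $0\le k\le N$, put

$$e^k_{m,i}:=\lambda^ke_m(k-i),\qquad g^k_{m,i}:=\lambda^kg_m(k-i),\qquad x^k:=x^*+e^k,$$

where $x^*_{m,i}:=\lambda^i\bar V$ for $m\ne0$ and $x^*_{0,i}:=0$. For $m\neq0$ and $j:=k-i$, we have

$$x^k_{m,i}=\lambda^k\big(V(|j|-m)+\bar V(\lambda^{-j}-1)(1-\psi(j))\big).$$

The second term in parentheses exceeds $-\bar V$, and it vanishes unless $|j|>3M$, in which case the first term equals $\bar V$. Thus $x^k_{m,i}$ is zero for $|j|\le m$ and positive otherwise.

Let $E$ and $G$ have the square-summable columns $e^k$ and $g^k$. By (4.5), $E^\top G$ is symmetric. For nonzero $w\in\mathbf R^{N+1}$, Parseval's identity and Lemma 4.4 give

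$$\rho^2|(E+G)w|^2-|(E-G)w|^2=\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_kw_k\lambda^k\exp(\mathrm ik\omega)\Big|^2\sum_{m\in\mathcal M}\Psi(\hat e_m,\hat g_m)\,d\omega>0.$$

So (4.1) holds with strict inequality.

*Perturbation.* We now change finitely many entries of $x^k$ and $x^*$, keeping $G$ fixed and maintaining $e^k=x^k-x^*$. For a small $\varepsilon>0$, raise $x^k_{m,i}$ from 0 to $\varepsilon$ when $m\ne0$ and $k-i=m$. Also raise $x^*_{0,i}$ to $\varepsilon\lambda^i$ for $0\le i<N+\ell$.

To restore symmetry, add corrections $\vartheta^k_i$ to the positive entries $x^k_{0,i}$, $0\le i<k\le N$. We have $g^l_{0,i}=0$ for $i<l$. So for $l<k$, the corrections change $(g^l)^\top e^k-(g^k)^\top e^l$ by

$$\sum_{i=l}^{k-1}g^l_{0,i}\,\vartheta^k_i.$$

For each $k$, we obtain a triangular system with nonzero diagonal entries $-D\lambda^l$, whose solution is $O(\varepsilon)$. For small $\varepsilon$, the corrected entries remain positive and (4.1) holds.

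*Admissibility.* For $m\ne0$, the entry $x^k_{m,i}$ is now zero exactly when $-m\le k-i<m$, and $g^k_{m,i}$ is negative exactly when $|k-i|<m$. Assign this variable to group $(i+m-1)\bmod T$. The entry $x^k_{0,i}$ is zero exactly when $k\le i$, and $g^k_{0,i}$ is negative exactly when $-\ell<k-i\le0$. Assign this variable to group $i\bmod T$.

Let $Q_k$ be group $k\bmod T$. Each residual is negative for at most $T$ consecutive iterations, and the variable belongs to $Q_k$ at the last of these and at none of the others. The sequence is therefore admissible.

*Reduction to finite dimension.* Keep the variables $(m,i)$ with $m\ne0$ and $-m\le i\le N+m$, and the variables $(0,i)$ with $0\le i<N+\ell$. All other rows of $G$ vanish. Let $E'$ consist of the corresponding rows of $E$, and replace them by the $N+1$ rows of $(E'^\top E')^{1/2}$, with zero rows in $G$. This preserves (4.1).

Give the new variables positive values $x^*_i$ so large that all $x^k_i>0$, and assign them to arbitrary groups. Admissibility is preserved, and

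$$n\le M(N+4M+1)+2N+\ell+1\le2TN.$$

*The problem.* Take $A$ from Lemma 4.2, and set

$$f(x):=\tfrac12(x-x^*)^\top A(x-x^*)-\tau\mathbf 1^\top x.$$

Then $x^*>0$ minimizes $\phi_\tau$ and $\nabla f(x^k)=g^k-\tau\mathbf 1$. By Lemma 4.1, the method generates $x^1,\dots,x^N$. Finally,

$$\Delta_k=\tfrac12(g^k)^\top e^k=-\tfrac12(g^k)^\top x^*=\tfrac12\lambda^{2k}\sum_j\lambda^{-j}\big(\bar V\bar g(j)-\varepsilon g_0(j)\big),$$

which is the claimed formula. □

Theorems 3.2 and 4.5 together show that, for $\bar\mu=L$ and $0<\epsilon\le1/2$, the worst-case number of cycles Algorithm 1 needs to reach $\Delta_k\le\epsilon\Delta_0$ is $\Theta_\kappa(T^\alpha\log(1/\epsilon))$.

### 4.4. Observations.

1. The cubic acceptance tests of [22] do not prevent the slowdown. Backtracking changes only $\mu_k$. In our examples $\Delta_k-\Delta_{k+1}\ge\frac\sigma2|x^{k+1}-x^k|^2$, so every enhanced step is accepted once $x^k$, $g^k$, and $x^*$ are scaled down.
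2. Adding the current support to each $Q_k$, as in the "biased" scheme of [22], leaves $S_k$ unchanged. It therefore produces the same slow iterates.
3. There are two simple remedies. For quadratic $f$, Proposition 3.3 continues to apply if enhanced steps are taken only at the ends of cycles. Alternatively, let the sets $Q_k$ be drawn independently, each containing any given block with probability $1/T$, and let $\mu_k=L$. The usual one-step argument [18] gives $\mathbf E\Delta_{k+1}\le(1-1/(\kappa T))\mathbf E\Delta_k$, whatever descent steps are added. The experiments in [22] use random sets.
4. The upper bound uses support-optimality. We do not prove it for rule (N) on general problems. The lower bound uses Newton steps that reach the boundary of the manifold, so it does not cover the variant in [22, Subsection 3.4], which discards such steps. The constants in Theorem 4.5 are not optimized, and we make no claim about the size of the effect for small $T$.

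## Appendix A. Proof of Lemma 2.2.

By scaling, we may take $I=(0,1)$. Write $\delta=\delta_I$ and fix $t\in I$. The substitution $y=t'(1-t)/(t(1-t'))$ sends $I$ to the positive half-line and its complement to the negative half-line, up to finitely many points. It satisfies $|dy/y|=dt'/\delta(t')$ and $(1-y)^2/|y|=(t-t')^2/(\delta(t)\delta(t'))$. For any exponent $b$, we therefore have

$$\delta(t')^b|t-t'|^{-2-2b}\,dt'=\delta(t)^{-1-b}\,|y|^b|1-y|^{-2-2b}\,|dy|.\tag{A.1}$$

Integrating over $y<0$ with $b=a$ proves the first claim.

Let $w_b:=\delta^b\mathbf 1_I$ and $0<\nu<\min(t,1-t)$. For $-1<\operatorname{Re}b<-1/2$, integrating (A.1) over $y>0$ gives

$$\begin{aligned}\frac{2\Gamma(1+b)\Gamma(-1-2b)}{\Gamma(-b)\,\delta(t)^{1+b}}={}&\int_{|h|>\nu}\frac{w_b(t+h)}{|h|^{2+2b}}\,dh-\frac{2w_b(t)\,\nu^{-1-2b}}{1+2b}\\&+\int_0^\nu\frac{w_b(t+h)+w_b(t-h)-2w_b(t)}{h^{2+2b}}\,dh.\end{aligned}$$

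Both sides are meromorphic for $-1<\operatorname{Re}b<1/2$, so the identity persists at $b=a$. With $w:=w_a$, the reflection formula turns it into

$$\lim_{\nu\downarrow0}\int_{|t-t'|>\nu}(w(t)-w(t'))K(t,t')\,dt'=\frac B{\cos\pi a}\,\delta(t)^{-1-a}.\tag{A.2}$$

The convergence is uniform on compact subsets of $I$.

Suppose first that $v$ has compact support in $I$, and set $v^2/w:=0$ outside $I$. Then

$$(v(t)-v(t'))^2\ge(w(t)-w(t'))\Big(\frac{v(t)^2}{w(t)}-\frac{v(t')^2}{w(t')}\Big).$$

Multiply by $K/2$, integrate over $|t-t'|>\nu$, and let $\nu\downarrow0$. Symmetry and (A.2) give the second claim. For general $v$, apply this case to $(v-\varepsilon)_+$, whose seminorm is at most $[v]$, and let $\varepsilon\downarrow0$. □

## Appendix B. Proof of Lemma 4.4.

By symmetry, assume that $0<\omega\le\pi$. Put $z:=\exp(\mathrm i\omega)$ and $s:=|1-z|\asymp\omega$. We choose $R$ first, then $R'$ and a threshold $\Omega\ge1$, then $\Lambda$, and finally $W$. The letters $c,C$ denote positive constants that depend on $\kappa$, and on $R$ and $R'$ once these are fixed. They do not depend on $\Omega$, $\Lambda$, or $W$.

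*Step 1: the main terms.* Let $e^\circ_m:=e_m-\bar Vp$, and let $\Psi_\circ$ be the average of $\Psi(\hat e^\circ_m,\hat g_m)$ over $M<m\le2M$. We show that, for a suitable $R$ and all large $W$,

$$\Psi_\circ\ge-C\omega^{-2}\ \text{ for all }\omega,\qquad\Psi_\circ\ge c_\Omega W^{2+2a}\ \text{ for }\omega\le\Omega/W,\tag{B.1}$$

where $c_\Omega>0$ may depend on $\Omega$.

Let $\beta:=\exp(\mathrm i\omega/2)\hat b$. Taking first differences in (4.2) gives $s\hat e^\circ_m=-2\operatorname{Im}(z^m\beta)$ and $s\hat g_m=-2\operatorname{Im}(z^m\bar\beta)$. Hence

$$\tfrac18s^2\Psi_\circ=\rho^2(\operatorname{Re}\beta)^2(1-\chi)-(\operatorname{Im}\beta)^2(1+\chi),\tag{B.2}$$

where $\chi$ is the average of $\cos2m\omega$. For $\omega\le\pi/2$, the bound $|\chi|\le|\sin M\omega|/(M\sin\omega)$ gives

$$|\chi|\le\frac\pi{2M\omega},\qquad1-\chi\ge c\min(1,M\omega)^2.$$

We also have $|\hat b|\le C\omega^{-a}$. To see this, split the sum at $l=1/\omega$ and apply summation by parts to the decreasing tail. In particular, $s^2\Psi_\circ\ge-C$ for $\omega\ge\pi/2$.

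Suppose next that $\omega\le\omega_0/W$, where $\omega_0\le1$ and $R\ge1/\omega_0$. Every term of $\beta$ has argument in $[0,W\omega]$. So $\operatorname{Re}\beta\ge\bar V/2$ and $|\operatorname{Im}\beta|\le\bar VW\omega\le\omega_0\bar V\min(1,M\omega)$. Fixing $\omega_0$ small in terms of $\rho$, we obtain from (B.2) that

$$\Psi_\circ\ge c\bar V^2\min(\omega^{-1},M)^2\ge cW^{2+2a}.$$

It remains to treat $\omega_0/W\le\omega\le\pi/2$. The function $\hat b$ is the convolution of $\Phi(t):=(1-\exp(\mathrm it))^{-a}$ with the Fejér kernel $F$, which satisfies $F(t)\ge4\sin^2(Wt/2)/(Wt^2)$. For $0<t<\pi$, we have $|\Phi(t)|\ge t^{-a}$ and $\arg\Phi(\pm t)=\pm a(\pi-t)/2$. Because $\rho=\tan(\pi a/2)$, the function $\rho\operatorname{Re}\Phi\pm\operatorname{Im}\Phi$ is nonnegative everywhere and is at least $\rho t^{-a}$ at $\pm t$. Consequently,

$$h_\pm:=\rho\operatorname{Re}\hat b\pm\operatorname{Im}\hat b\ge\frac{\rho\,\omega^{-a}}{2\pi}\int_0^\omega F(\omega\mp t)\,dt.$$

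Since $W\omega\ge\omega_0$, this gives $h_+\ge c\omega^{-a}$ and $h_-\ge c\omega^{-a}/(W\omega)$. Using $|\beta-\hat b|\le\omega|\hat b|$ and $2a<1$ in (B.2), we find

$$\tfrac18s^2\Psi_\circ\ge h_+h_--|\chi||\hat b|^2-C\omega|\hat b|^2\ge\Big(c-\frac CR\Big)\frac{\omega^{-2a}}{W\omega}-C.$$

Fix $R$ so large that the coefficient in parentheses is positive. The three ranges together give (B.1).

*Step 2: the term $\bar Vp$.* We can write $p(j)=M\theta\,\Pi(j/M)$, where

$$\Pi(t):=\frac{1-\exp(M\theta t)}{M\theta}\,\exp\big(-(|t|-3)_+/4\big).$$

Since $M\theta\le1/8$, the function $\Pi$ decays exponentially and $\Pi'$ has bounded variation, uniformly in the parameters. With double primes denoting centered second differences, it follows that

$$\|p\|_1+\|y\|_1\le C\theta W^2,\qquad\|p''\|_1+\|y''\|_1\le C\theta,\tag{B.3}$$

because $-y$ is the odd part of $p$. Let $\nu:=\min(W,1/\omega)$. Then $|\hat p|\le C\theta\nu^2$. The sequences $e^\circ_m$ and $g_m$ have total variation $2\bar V$ and support of size $O(W)$, so their transforms are at most $C\bar V\nu$ in modulus. Replacing $e^\circ_m$ by $e_m$ therefore changes $\Psi_\circ$ by at most

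$$C\bar V^2\theta\nu^3\le C\Lambda\nu^3/W.\tag{B.4}$$

*Step 3: the pair $(e_0,g_0)$.* The sequence $\bar g$ is even and unimodal. It equals its maximum $M\bar V$ for $|j|\le M-W$ and vanishes for $|j|\ge2M$. By (4.3),

$$D^2=2\bar V\sinh\theta\sum_j\bar g(j)\cosh(\theta j)\asymp\theta\bar V^2M^2\asymp\Lambda M.$$

From (4.3) and (B.3), we have $\|\Sigma\|_1\le CD^2W^2$, and $\Sigma''$ has total variation at most $C\theta M\bar V^2\le CD^2/W$.

Let $\Sigma_+:=\Sigma\mathbf 1_{\{h\ge1\}}$. Its second difference is 0 for $h<0$, is $D^2$ at $h=0$, and is $\Sigma''(h)$ for $h\ge1$. Since $\Sigma''(0)=0$, summation by parts gives

$$-s^2\hat\Sigma_+=D^2\big(1+O(1/(W\omega))\big).$$

Also $1-\eta z=(1-z)(1+O(1/(W\omega)))$ and $\eta^\ell=\exp(-R'/4)$. By (4.4), for $\omega\ge\Omega/W$ with $\Omega$ large, both $\hat e_0$ and $\hat g_0$ have the form

$$-\frac D{1-\bar z}\Big(1+O(\exp(-R'/4))+O(1/\Omega)\Big).$$

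Note that $\Psi(1,1)=4\rho^2$. We can thus fix $R'$ so that, for all large $\Omega$,

$$\Psi(\hat e_0,\hat g_0)\ge2\rho^2D^2/s^2\ge c\Lambda M\omega^{-2}\qquad\text{for }\omega\ge\Omega/W.\tag{B.5}$$

For $\omega\le\Omega/W$, (4.4) and the bound on $\|\Sigma\|_1$ give $|\hat e_0|+|\hat g_0|\le C\Omega DW$. So in this range,

$$\Psi(\hat e_0,\hat g_0)\ge-C\Omega^2\Lambda MW^2.\tag{B.6}$$

*Step 4: conclusion.* By (B.1) and (B.4)–(B.6),

$$\frac1M\sum_{m\in\mathcal M}\Psi(\hat e_m,\hat g_m)\ge\begin{cases}(c\Lambda-C\Lambda/\Omega-C)\,\omega^{-2}&\text{if }\omega\ge\Omega/W,\\c_\Omega W^{2+2a}-C\Omega^2\Lambda W^2&\text{if }\omega\le\Omega/W.\end{cases}$$

Choose $\Omega$, and then $\Lambda$, large enough to make the first expression positive. Since $a>0$, the second is positive for all large $W$. □
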